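# The Asymptotic Bias of the Linearized EM Algorithm for Interval-Censored Competing Risks Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval-censored competing risks data record the cause of a failure and two examination times that bracket it. Transformation models for such data have been fitted, with or without the broken adaptive ridge (BAR) penalty, by an EM algorithm whose M-step linearizes each jump of the cumulative incidence functions. The available asymptotic theory concerns the exact likelihood. We determine what the algorithm itself estimates. The linearization spreads the incidence accrued before the earliest examination over a thin boundary layer. As a result, every consistent solution has a normal limit with the efficient covariance but a shifted mean. We give the shift explicitly and prove that it is nonzero for every nonzero coefficient vector when events are sufficiently rare. If examinations take place on a lattice with spacing $1/m$, the bias is of order $m^{-1/2}$ and dominates the standard error. Treating only the first jump of each cause exactly removes this term and restores the oracle property for continuous or finely spaced examination times. We also show that the fitted baselines have $n^{7/9+o(1)}$ jumps in an interior interval, against at most $n^{1/3+o(1)}$ under the exact likelihood.

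## 1 Introduction

When a cohort is followed through clinic visits, a failure is located only between two consecutive visits. Often it can also have one of several mutually exclusive causes, such as infection with one of two viral subtypes (Hudgens et al., 2001). Regression analysis then requires one unknown monotone function per cause to be estimated along with the coefficients.

For a single cause, Turnbull (1976) introduced the self-consistency algorithm for the nonparametric maximum likelihood estimator (NPMLE). Huang (1996) proved efficiency of the regression estimator in the Cox model with current status data, and Zeng et al. (2016) treated transformation models with several examinations. For competing risks without covariates, Groeneboom et al. (2008) obtained cube-root rates, and Malov (2019) studied uniform rates.

Mao et al. (2017) modeled the cumulative incidence functions of all causes jointly, extending Fine and Gray (1999). They established efficiency of the NPMLE and proposed an EM algorithm. Recently, Mahmoudi et al. (2025) embedded BAR regression (Dai et al., 2018; Zhao et al., 2020) in this algorithm and gave an oracle theorem for the penalized profile likelihood.

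The algorithm, as stated in Section 3 of Mahmoudi et al. (2025), does not use that likelihood. Its M-step replaces each jump of a cumulative incidence function by a first-order approximation. This device is familiar for right-censored data, where the fitted jumps are of order $1/n$ (Mao and Lin, 2017). Under interval censoring they are much larger. Moreover, conditions C2 and C3 of Mahmoudi et al. require that examinations begin at a time $u>0$ by which a positive incidence has already accrued. The fitted curve must therefore rise by a fixed amount just after $u$, which is exactly what a first-order approximation handles badly.

We ask whether the estimator that is actually computed has the oracle property. To our knowledge this has not been studied. The closest phenomenon is the attenuation caused by Breslow's (1974) approximation for tied failure times (Hertz-Picciotto and Rockhill, 1997). That bias disappears in the absence of ties, whereas the one found here does not. The linearization also resembles the quadratic roughness penalties of Pal and Woodroofe (2007) and Groeneboom and Jongbloed (2013), although its strength is set by the data grid. Our lattice asymptotics follow Tang et al. (2012).

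The paper makes three contributions.

1. We derive the limit distribution of the computed estimator, with and without BAR. The covariance is efficient, but the mean is shifted by an explicit amount. On a lattice the shift dominates the sampling error.
2. We show that changing one term per cause in the M-step removes the shift.
3. We show that the computed baselines have $n^{7/9+o(1)}$ jumps, in contrast with the order $n^{1/3}$ familiar from isotonic regression (Meyer and Woodroofe, 2000).

Sections 2 and 3 describe the model and the algorithm. Section 4 states the asymptotic results, Section 5 evaluates the bias for rare events, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model and Likelihood

Let $T$ be the failure time, $D\in\{1,\ldots,K\}$ its cause, and $Z\in\mathbb R^d$ the covariates. Write $\beta=(\beta_1^\top,\ldots,\beta_K^\top)^\top$, $e_k=\exp(\beta_k^\top Z)$ and $\theta=(\beta,\Lambda_1,\ldots,\Lambda_K)$, with true value $\theta_0$. The logarithmic transformation model is

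$$F_k(t\mid Z)=P(T\le t,D=k\mid Z)=\Phi_k\{e_k\Lambda_k(t)\},\qquad \Phi_k(x)=1-(1+r_kx)^{-1/r_k}.\tag{2.1}$$

Here $r_k\ge0$ is known, and $\Phi_k(x)=1-e^{-x}$ if $r_k=0$. Put $S=1-\sum_kF_k$.

A subject is examined at $U_1<\cdots<U_J$, and $U_0=0$. Let $(L,R]$ be the resulting interval that contains $T$, with $R=\infty$ if $T>U_J$. For $l\le J$, set

$$\Delta_{kl}=I(U_{l-1}<T\le U_l,\ D=k),\qquad p_{kl}=F_k(U_l\mid Z)-F_k(U_{l-1}\mid Z).$$

Set also $\Delta_{k,J+1}=I(T>U_J)$ and $p_{k,J+1}=S(U_J\mid Z)$. The likelihood contribution $p$ of a subject is the probability of the observed cell. The derivative of $\log p$ with respect to $\Lambda_k(U_l)$ is

$$s_{kl}(\theta)=e_k\Phi_k'\{e_k\Lambda_k(U_l)\}\left(\frac{\Delta_{kl}}{p_{kl}}-\frac{\Delta_{k,l+1}}{p_{k,l+1}}\right).\tag{2.2}$$

The score in the direction $(\alpha,h)$ is therefore

$$\dot\ell_\theta[\alpha,h]=\sum_{k,l}s_{kl}(\theta)\{\Lambda_k(U_l)\alpha_k^\top Z+h_k(U_l)\}.$$

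## 3 Estimators Based on the EM Algorithm

Consider $n$ independent subjects. Let $t_{k1}<t_{k2}<\cdots$ be the distinct positive endpoints $L_i,R_i$ of those observed to fail from cause $k$, and put $t_{k0}=0$. The fitted $\Lambda_k$ has jumps $\lambda_{kj}\ge0$ at these grid points. The jump of $F_k(\cdot\mid Z_i)$ at $t_{kj}$ and its linearization are

$$f_{ikj}=\Phi_k\{e_{ik}\Lambda_k(t_{kj})\}-\Phi_k\{e_{ik}\Lambda_k(t_{k,j-1})\},\qquad \tilde f_{ikj}=\Phi_k'\{e_{ik}\Lambda_k(t_{kj})\}\,e_{ik}\lambda_{kj}.\tag{3.1}$$

Starting from positive jumps, the algorithm repeats the following steps.

*Step 1.* Compute the weights $\omega_{ikj}=I(D_i=k,\ L_i<t_{kj}\le R_i<\infty)f_{ikj}/p_i$.

*Step 2.* Holding the weights fixed, form

$$\sum_{i,k,j}\omega_{ikj}\log\tilde f_{ikj}+\sum_{i:R_i=\infty}\log S(L_i\mid Z_i).$$

Denote its derivatives in $\lambda_{kj}$ and $\beta$ by $n\Gamma_{kj}$ and $n\Gamma_\beta$, and its negative Hessian in $\beta$ by $\Omega$.

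*Step 3.* Write $n\Gamma_{kj}=\sum_i\omega_{ikj}/\lambda_{kj}-E_{kj}$, where $E_{kj}>0$, and replace $\lambda_{kj}$ by $\sum_i\omega_{ikj}/E_{kj}$.

*Step 4.* Replace $\beta$ by $\{\Omega+\tau_n\operatorname{diag}(\beta_a^{-2})\}^{-1}(\Omega\beta+n\Gamma_\beta)$, where $a$ runs over the $Kd$ coordinates. This is a Newton step if $\tau_n=0$ and a BAR step if $\tau_n>0$.

We call this the *published scheme*. The *corrected scheme* replaces $\tilde f_{ik1}$ by $f_{ik1}=\Phi_k(e_{ik}\lambda_{k1})$ in Step 2 and changes nothing else. The *exact scheme* uses $f_{ikj}$ for every $j$.

The function $\Gamma_{kj}$ extends continuously to $\lambda_{kj}=0$, and Step 3 increases $\lambda_{kj}$ exactly when $\Gamma_{kj}>0$. Hence any limit of the iteration with all $p_i>0$ satisfies

$$\Gamma_{kj}\le0,\qquad \lambda_{kj}\Gamma_{kj}=0,\qquad n\Gamma_{\beta,a}=\tau_n/\beta_a\ \text{ whenever }\beta_a\ne0.\tag{3.2}$$

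If $\tau_n=0$, the last condition is replaced by $\Gamma_\beta=0$. We call a solution a *root*. A sequence of roots is *consistent* if $\hat\beta\to\beta_0$ and $\hat\Lambda_k(t)\to\Lambda_{0k}(t)$ in probability for every $t\in(u,v]$, where $[u,v]$ is the range of examination times.

## 4 The Asymptotic Properties of the Computed Estimators

We use the following conditions.

**C1.** The numbers $K$ and $d$ are fixed, and causes are recorded. The vector $Z$ is bounded and has a nonsingular covariance matrix.

**C2.** (i) The examination process is independent of $(T,D,Z)$. The number $J\ge2$ is bounded, $0<u\le U_1$, $U_J\le v$, and $U_{l+1}-U_l\ge\zeta>0$ for $l\ge1$.

(ii) The measure $Q=E\sum_{l=1}^JI(U_l\in\cdot)$ has an atom at $v$. On $[u,v)$ it has a density $g$ that is bounded away from $0$ and $\infty$ and is right-continuous at $u$.

(iii) The measure $E\sum_{l=1}^{J-1}I\{(U_l,U_{l+1})\in\cdot\}$ has a bounded density $q$ with respect to $Q\otimes Q$. The variation of $q$ in each argument is bounded uniformly in the other, and $q(u,\cdot)=q(u+,\cdot)$.

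**C3.** Each $\Lambda_{0k}$ has a continuous positive derivative on $[u,v]$, and $y_k=\Lambda_{0k}(u)>0$. The true $S(v\mid Z)$ is bounded away from zero.

**C4.** One of two designs is used.

- (a) Examinations take place at the times $U_l$. We then put $m=n$.
- (b) They take place at $u+\lfloor m(U_l-u)\rfloor/m$, where $m(v-u)$ is an integer, $m\to\infty$ and $m\log n/n\to0$.

**C5.** $\tau_n=o(\sqrt n)$.

The atom in C2 means that some subjects attend a closing visit. The examination times simulated by Mahmoudi et al. (2025) satisfy C2 once the second visit is capped at $v=3$.

Let $Z^{(k)}\in\mathbb R^{Kd}$ have $Z$ in block $k$ and zeros elsewhere, and define

$$\ell^*(\theta,\mu)=\sum_{k,l}s_{kl}(\theta)\Lambda_k(U_l)\{Z^{(k)}-\mu_k(U_l)\}.\tag{4.1}$$

Let $\mu$ minimize $E|\ell^*(\theta_0,\mu)|^2$ under design (a), and take the right-continuous version given by Lemma A.1. Then $\ell^*=\ell^*(\theta_0,\mu)$ is the efficient score, and $\mathcal I=E\ell^*\ell^{*\top}$ is the efficient information.

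To describe the bias, evaluate $e_k$ and $F_k$ at $\theta_0$. Let $E_u$ denote expectation when $U_2$ has the law $q(u,t)Q(dt)$, which is its law given $U_1=u$. For $0<y\le y_k$, put

$$W_k=-\tfrac12e_k^2\Phi_k''(e_ky),\qquad \vartheta_k(x)=\frac{x\Phi_k'(x)}{\Phi_k(x)},\qquad \Pi_k=F_k(U_2\mid Z)\,\frac{F_k(u\mid Z)-\Phi_k(e_ky)}{F_k(U_2\mid Z)-\Phi_k(e_ky)}.$$

The effect of the linearization at the level $y$ is described by

$$a_k(y)=EW_k,\qquad \tilde a_k(y)=E\frac{r_ke_kW_k}{1+r_ke_ky},\qquad B_k(y)=E\frac{W_k\{Z^{(k)}-\mu_k(u)\}}{1+r_ke_ky}.$$

The effect on the scores of using $y$ in place of $y_k$ is described by

$$V_k(y)=g(u)\,y^{-1}E_u\{\Pi_k\vartheta_k(e_ky)\},$$

$$M_k(y)=g(u)E_u\Big(\Pi_k\big[\vartheta_k(e_ky)\{Z^{(k)}-\mu_k(u)\}-\vartheta_k\{e_k\Lambda_{0k}(U_2)\}\{Z^{(k)}-\mu_k(U_2)\}\big]\Big).$$

Let $\gamma_k=g(u)E_uF_k(U_2\mid Z)$ in design (a), and $\gamma_k=1$ in design (b). Finally, set

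$$\phi_k(y)=\frac1{a_k(y)}\left[2\int_y^{y_k}a_k(z)V_k(z)\exp\left\{2\int_y^z\frac{\tilde a_k}{a_k}\right\}dz\right]^{1/2},\tag{4.2}$$

$$\mathbf b=\sum_{k=1}^K\gamma_k^{-1/2}\int_0^{y_k}\left\{\frac{M_k(y)}{\phi_k(y)}-B_k(y)\phi_k(y)\right\}dy.\tag{4.3}$$

The integrals converge because $V_k(y)\asymp(y_k-y)/y$ and $M_k(y)=O(y_k-y)$.

Let $\mathcal A$ be the set of all coordinates if $\tau_n=0$, and the support of $\beta_0$ if $\tau_n>0$. Write $\Sigma=(\mathcal I_{\mathcal{AA}})^{-1}$, and let $P_n$ be the empirical measure.

**Theorem 4.1 (Limit distribution).** *Under C1–C5 the following statements hold.*

*(i) Each of the three schemes has a consistent sequence of roots.*

*(ii) Suppose that $\tau_n=0$ or $m\tau_n/n\to\infty$. Every consistent sequence of roots of the published scheme satisfies $P(\hat\beta_{\mathcal A^c}=0)\to1$ and*

$$\hat\beta_{\mathcal A}-\beta_{0\mathcal A}=\Sigma\{P_n\ell^*_{\mathcal A}+m^{-1/2}\mathbf b_{\mathcal A}\}+o_p(m^{-1/2}).\tag{4.4}$$

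*Consequently,*

$$\sqrt n(\hat\beta_{\mathcal A}-\beta_{0\mathcal A})\xrightarrow{d}N(\Sigma\mathbf b_{\mathcal A},\Sigma)\ \text{ in design (a)},\qquad \sqrt m(\hat\beta_{\mathcal A}-\beta_{0\mathcal A})\xrightarrow{p}\Sigma\mathbf b_{\mathcal A}\ \text{ in design (b)}.$$

*(iii) Suppose that $m/n^{3/4}\to\infty$, and that $\tau_n=0$ or $\tau_n\to\infty$. Every consistent sequence of roots of the corrected or exact scheme satisfies $P(\hat\beta_{\mathcal A^c}=0)\to1$ and*

$$\sqrt n(\hat\beta_{\mathcal A}-\beta_{0\mathcal A})\xrightarrow{d}N(0,\Sigma).$$

Consider a coordinate in which $\Sigma\mathbf b_{\mathcal A}$ is nonzero. A Wald interval centered at the published estimator, with a correct standard error, undercovers in design (a). In design (b) its coverage tends to zero.

**Theorem 4.2 (Shape of the fitted baselines).** *Assume C1–C5 and consider any consistent sequence of roots.*

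*(i) For the published scheme, $\hat\Lambda_k(u+x/\sqrt m)\to Y_k(x)$ in probability for each $x\ge0$, where*

$$\int_0^{Y_k(x)}\frac{dy}{\phi_k(y)}=\sqrt{\gamma_k}\,x.$$

*(ii) In design (a), let $N_k$ be the number of jumps of $\hat\Lambda_k$ in a fixed interval $[u',v']$, where $u<u'<v'<v$. For the published and corrected schemes,*

$$N_k=O_p\{n^{7/9}(\log n)^{14/9}\},\qquad 1/N_k=O_p\{n^{-7/9}(\log n)^{4/9}\}.$$

*For the exact scheme, $N_k=O_p\{n^{1/3}(\log n)^{8/3}\}$.*

## 5 Bias Analysis for Rare Events

The two terms in (4.3) might in principle cancel. The next result rules this out when events are rare, whatever the covariate distribution, examination process and transformation parameters.

**Theorem 5.1.** *Let $\Lambda_{0k}=\epsilon\Lambda_k^\circ$, with all other features of the model fixed. Put $\bar Z_k=E(e_kZ)/Ee_k$. As $\epsilon\downarrow0$, block $k$ of $\mathbf b$ equals*

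$$-c_k(\epsilon)\big[E\{e_k^2(Z-\bar Z_k)\}+O(\epsilon)\big],$$

*where $c_k(\epsilon)>0$ has exact order $\epsilon$ in design (a) and $\epsilon^{3/2}$ in design (b). Also,*

$$\mathcal I=\epsilon\operatorname{diag}_k\big[E\Lambda_k^\circ(U_J)\,E\{e_k(Z-\bar Z_k)(Z-\bar Z_k)^\top\}\big]+O(\epsilon^2).$$

*If $\beta_0\ne0$, then $\beta_0^\top\mathbf b<0$ for all sufficiently small $\epsilon$. In particular, $\mathbf b_{\mathcal A}\ne0$.*

To leading order, block $k$ of $\mathcal I^{-1}\mathbf b$ is thus a negative multiple of the slope in the $e_k$-weighted least squares regression of $e_k$ on $Z$.

For example, take binary $Z_1,Z_2$, let $Z=(Z_1,Z_2,Z_1Z_2)^\top$, and let $\beta_{0k}=(\alpha_1,\alpha_2,0)^\top$ with $\alpha_1\alpha_2\ne0$. The slope is

$$\big(e^{\alpha_1}-1,\ e^{\alpha_2}-1,\ (e^{\alpha_1}-1)(e^{\alpha_2}-1)\big)^\top.$$

For small fixed $\epsilon$, the unpenalized algorithm therefore attenuates both main effects and creates an interaction. In design (b), the Wald test declares this absent interaction significant with probability tending to one.

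## 6 Discussion and Concluding Remarks

The linearized M-step changes the first-order behavior of the regression estimator. This does not contradict results about the exact likelihood, but it shows that they do not describe the output of the algorithm. The leading bias comes entirely from the incidence accrued before the first possible examination, and evaluating the first jump exactly removes it at negligible cost.

By Theorem 5.1, the ratio of the bias term to the standard error has order $\epsilon^{1/2}$ in design (a) and $\epsilon(n/m)^{1/2}$ in design (b). The effect may therefore be hard to see in simulations with low incidence and continuous visit times. It matters more in large cohorts with many tied visit dates. We have not carried out a numerical study and make no claim about any published data analysis.

We have characterized every consistent limit of the iteration, but have not proved that the iteration converges from a given starting value. We also have not treated missing causes, time-varying covariates, diverging dimension, or implementations that linearize the E-step as well.

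## Appendix: Proofs of the Asymptotic Properties

Throughout, $P$ applied to a function is its expectation under design (a), with estimated parameters held fixed. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $Q$, and $\mathrm{TV}$ denotes total variation. Put $\eta=\log n/n$ in design (a), $\eta=1/m$ in design (b), and $\kappa=\eta^{1/3}$. In both designs, for large $n$,

$$\max(1/m,\log n/n)\le\eta,\qquad \kappa^2=o(m^{-1/2}),\qquad m^{-1/2}\log m=o(\kappa).$$

The positive constants $c,C$ depend neither on $n$ nor on the small number $\delta$ introduced below. Inequalities between random quantities hold with probability tending to one. We omit the index $k$ when only one cause is involved.

### A.1 Information and empirical processes

**Lemma A.1.** *We have $P\dot\ell_{\theta_0}[\alpha,h]^2\asymp|\alpha|^2+\|h\|_2^2$. The minimizer $\mu$ exists and has a right-continuous version of bounded variation, and $\mathcal I$ is positive definite.*

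*Proof.* Given $(Z,J,U)$, the outcome is multinomial with cell probabilities bounded below. The conditional second moment of the score is therefore of exact order $\sum_{k,l}\{h_k(U_l)+\Lambda_{0k}(U_l)\alpha_k^\top Z\}^2$. Integration, using C1 and C2(i), proves the first claim. It follows that the nuisance scores form a closed subspace, that $\mu$ exists, and that $\mathcal I$ is positive definite.

Since $s_{kl}s_{k'l'}=0$ for $|l-l'|\ge2$, the normal equations for each coordinate of $\mu$ have the form

$$\mathsf M_0(t)\mu(t)=\mathsf r(t)+\int\mathsf N(t,s)\mu(s)\,Q(ds).\tag{A.1}$$

The $K\times K$ matrix $\mathsf M_0(t)$ is the second moment of $(s_{kl}\Lambda_{0k}(U_l))_k$ at a visit made at time $t$, and it is uniformly positive definite. The entries of $\mathsf N$ are linear in $q(t,s)$ and $q(s,t)$, with continuously differentiable coefficients.

The $Q$-densities of $U_1$ and $U_J$ are $1-\int q(s,t)Q(ds)$ and $1-\int q(t,s)Q(ds)$. Hence the entries of $\mathsf M_0$ and $\mathsf r$ are sums of continuously differentiable functions and $Q$-integrals of expressions of the same type as $\mathsf N$. All these functions are bounded and have bounded variation in $t$, uniformly in $s$. Solving (A.1) for $\mu(t)$ gives the required version. ∎

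Consider bounded functions $\varphi$ of $(Z,J,\Delta)$, of $\beta$, and of the values at $U_1,\ldots,U_J$ of finitely many monotone functions. Suppose that the dependence on $\beta$ and on these values is through a fixed Lipschitz map. As $\beta$ and the monotone functions range over bounded sets, we obtain a *regular family*. Scores with denominators bounded below form such a family. So does $s_{k1}\Lambda_k(U_1)$ when $p_{k2}$ is bounded below, because $\vartheta_k$ is smooth at zero.

**Lemma A.2.** *For a regular family, the bounds*

$$|(P_n-P)\varphi I(U_l\in\mathcal J)|\le C\{\sqrt{\eta Q(\mathcal J)}+\eta\},\tag{A.2}$$

$$|(P_n-P)\varphi h(U_l)|\le C\{\kappa\|h\|_1+\kappa^2\mathrm{TV}(h)\}\tag{A.3}$$

*hold simultaneously for all members $\varphi$, intervals $\mathcal J$ and functions $h$ of bounded variation. If two random members satisfy $P(\varphi_n-\varphi_n')^2=o_p(1)$, then $(P_n-P)(\varphi_n-\varphi_n')=o_p(n^{-1/2})+O_p(\eta)$.*

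*Moreover, $v$ is a grid point. Every interval in $[u,v)$ of length $\ell\ge C\eta$ contains between $cm\ell$ and $Cm\ell$ grid points. For fixed $x$, the interval $[u,u+x/\sqrt m]$ contains $\gamma_kx\sqrt m+o(\sqrt m)$ of them.*

*Proof.* We use three facts from van der Vaart and Wellner (1996, Theorems 2.7.5, 2.14.1 and 2.8.3).

- Bounded monotone functions have $L_2$ entropy $O(1/x)$ at radius $x$, uniformly in the underlying law.
- For a class with bounded uniform entropy integral, the expected supremum of the centered empirical mean is at most $Cn^{-1/2}$ times the $L_2$ norm of the envelope.
- For a bounded class of this kind, the empirical process is asymptotically equicontinuous uniformly in the law.

For fixed $\mathcal J$ the envelope is $CI(U_l\in\mathcal J)$. By Bousquet (2002), with probability at least $1-e^{-x}$ the supremum is at most twice its mean plus $C(\sqrt{s^2x/n}+x/n)$, where $s^2$ bounds the variances. Take $x=3\log n$ and a union bound over intervals with endpoints on a mesh of width $\eta$. The leftover pieces have mass $O(\eta)$.

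In design (b), rounding changes the outcome cell or the interval indicator with probability $O(1/m)$. It changes a bounded monotone function of $U_l$ by $O(1/m)$ in mean. Centering at $P$ therefore costs $O(\eta)$. This proves (A.2) and the equicontinuity statement.

Next, partition $[u,v)$ into blocks of length of order $\kappa$. By (A.2) and integration by parts, a block contributes at most $C\kappa^2\{\inf|h|+\mathrm{TV}(h)\}$ to (A.3), with both terms computed on that block. The atom contributes at most $C\sqrt\eta\,|h(v)|$. Summing gives (A.3).

In design (a), the grid counts follow from (A.2) applied to cell indicators. Near $u$ only first visits occur, and $U_1$ is a grid point exactly when $\Delta_{k1}+\Delta_{k2}=1$. In design (b), all lattice points are grid points except with probability $O(me^{-cn/m})$. ∎

### A.2 The root conditions

Write $\log(f_{ikj}/\tilde f_{ikj})=\psi(H,x)$, where $H=e_{ik}\Lambda_k(t_{k,j-1})$, $x=e_{ik}\lambda_{kj}$ and

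$$\psi(H,x)=\log\int_0^1\Phi'(H+sx)\,ds-\log\Phi'(H+x).$$

Let $\rho(z)=-\Phi''(z)/\Phi'(z)=(1+r)/(1+rz)$. Let $\langle\cdot\rangle$ average over $s\in[0,1]$ with weight proportional to $\Phi'(H+sx)$. Then

$$\psi_x=\langle\rho(H+x)-s\rho(H+sx)\rangle,\qquad \psi_H=\langle\rho(H+x)-\rho(H+sx)\rangle.$$

Both $s\mapsto s\rho(H+sx)$ and $z\mapsto z\rho(z)$ have positive derivatives. Hence, on bounded sets,

$$c\le\psi_x\le C,\qquad -Cx\le\psi_H\le0,\qquad x\psi_x+H\psi_H\ge cx.\tag{A.4}$$

As $x\to0$, we have $\psi_x\to\rho(H)/2$ and $\psi_H/x\to\rho'(H)/2$.

Let $\sum'$ denote a sum over the indices that the scheme linearizes. For those indices define, by continuity when $\lambda_j=0$,

$$A_j=P_n(\omega_je\psi_x)/\lambda_j,\qquad \tilde A_j=-P_n(\omega_je\psi_H)/\lambda_j^2.$$

For all other indices set $A_j=\tilde A_j=0$. The exact M-step objective has the same gradient as the observed log-likelihood at the current parameter. Therefore

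$$\begin{aligned}\Gamma_{kj}&=P_n\sum_ls_{kl}I(U_l\ge t_j)-A_j\lambda_j+\sum_{j'>j}\tilde A_{j'}\lambda_{j'}^2,\\ \Gamma_\beta&=P_n\sum_{k,l}s_{kl}\Lambda_k(U_l)Z^{(k)}-\sum_k{\sum_j}'P_n\{\omega_{kj}(x\psi_x+H\psi_H)Z^{(k)}\}.\end{aligned}\tag{A.5}$$

To treat existence and rates together, fix a small $\delta>0$. Let $\Theta_n$ be the polytope defined by $\lambda_{kj}\ge0$, $\max_a|\beta_a-\beta_{0a}|\le\delta$, and

$$\Lambda_k(t_{kj})\le\Lambda_{0k}(t_{kj})+\delta\ \text{ for all }j,\qquad \Lambda_k(t_{kj})\ge\Lambda_{0k}(t_{kj})-\delta\ \text{ if }t_{kj}\ge u+\delta.$$

On $\Theta_n$ we have $p_{kl}\ge c$ for $l\ge2$.

Call $\hat\theta\in\Theta_n$ a *constrained root* if it has the following two properties.

- It satisfies $(\beta_0-\hat\beta)^\top\Gamma_\beta\le C(\tau_n/n)|\hat\beta-\beta_0|$.
- The first two conditions of (3.2) hold with $\Gamma_{kj}+\sum_{j'\ge j}\varpi_{kj'}$ in place of $\Gamma_{kj}$. The multiplier $\varpi_{kj}$ is negative only if the upper constraint at $t_{kj}$ is active, and positive only if the lower one is active.

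A consistent root is a constrained root with zero multipliers, with probability tending to one. Indeed, monotonicity makes the convergence uniform away from $u$, and each falsely selected coordinate contributes $-\tau_n/n$ to $(\beta_0-\hat\beta)^\top\Gamma_\beta$.

At a constrained root, define

$$\nu(t)=P_n\sum_ls_{kl}(\hat\theta)I(U_l\ge t)+\sum_{t_j\ge t}\varpi_j+\sum_{t_{j-1}\ge t}\tilde A_j\lambda_j^2.$$

A visit that is not a grid point has $s_{kl}\le0$. Consequently,

$$\nu(t)\le\nu(t_j)\le A_j\lambda_j\ \text{ for }t_{j-1}<t\le t_j,\qquad \nu(t_j)=A_j\lambda_j\ \text{ if }\lambda_j>0.\tag{A.6}$$

If $h$ is right-continuous, has bounded variation and vanishes before $u$, Fubini's theorem gives

$$\int_{[u,v]}\nu\,dh=P_n\sum_ls_{kl}(\hat\theta)h(U_l)+\sum_j\varpi_jh(t_j)+\sum_j\tilde A_j\lambda_j^2h(t_{j-1}).\tag{A.7}$$

We separate the boundary layer from the rest of the curve by setting

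$$\bar\Lambda_k=\hat\Lambda_k\vee y_k,\qquad \xi_k=\bar\Lambda_k-\hat\Lambda_k,\qquad \varepsilon_k=\bar\Lambda_k-\Lambda_{0k},\qquad d_*=|\hat\beta-\beta_0|+\|\varepsilon\|_2.$$

Let $\bar\theta=(\hat\beta,\bar\Lambda)$, and let $\bar\lambda_{kj}$ be the jumps of $\bar\Lambda_k$. Let $\sigma_k(z)$ be the first $t\ge u$ with $\hat\Lambda_k(t)\ge y_k-z$, and write $\sigma_k=\sigma_k(0)$.

On $\Theta_n$, the quantities $\sup_{[u,v]}|\varepsilon|$, $d_*$ and $\sigma_k-u$ are at most $C\delta$. In particular, only first visits occur before $\sigma_k$. For $z<y_k$, the point $\sigma_k(z)$ carries a jump, so $\nu\{\sigma_k(z)\}\ge0$.

**Lemma A.3.** *Every constrained root has the following properties.*

*(i) $P_n(1/p)\le C$. For linearized $j$, we have $c\le A_j\le C$, $0\le\tilde A_j\le C$ and $A_j-\tilde A_j\hat\Lambda(t_{j-1})\ge c$.*

*(ii) Let $z_0=C_1(d_*+\kappa)$ for a large constant $C_1$. For $z_0\le z\le y_k$,*

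$$\sigma_k(z)-u\le C\{m^{-1/2}\log(2y_k/z)+\eta/z^2\}.$$

*For the corrected and exact schemes the first term can be omitted.*

*(iii) For every grid point $t_i<u+\delta$,*

$$c{\sum_{j<i}}'\lambda_j^2\le P_n\{s_{k1}(\hat\theta)\hat\Lambda(U_1)I(U_1<t_i)\}+C\lambda_i\hat\Lambda(t_{i-1}).$$

*Proof.* (i) Since the weights are at most one, $\nu(t_1)\le A_1\lambda_1\le C$. The multipliers before $\sigma(y_k/2)$ are nonnegative. Thus

$$C\ge\nu(t_1)-\nu\{\sigma(y_k/2)\}\ge cP_n\big[\Delta_{k1}I\{U_1<\sigma(y_k/2)\}/p\big]-C.$$

All other likelihood contributions are bounded below, so $P_n(1/p)\le C$. The atom at $v$ gives $P_nI(D=k,\ L<t\le R<\infty)\ge c$ uniformly in $t\in[u,v]$. Hence $P_n\omega_j/\lambda_j\asymp1$, and (A.4) gives the remaining bounds.

(ii) Let $0\le z\le y_k/2$. Bound $s_{k1}(\hat\theta)$ below by using $\hat\Lambda(U_1)\vee(y_k/2)$ in the denominator $p_{k1}$. The resulting functions form a regular family.

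If $U_1<\sigma(z)$, the ratio of the true $p_{k1}$ to this denominator is at least $1+cz-Cd_*$. The corresponding ratio for $p_{k2}$ is at most $1+C\{d_*+|\varepsilon(U_2)|\}$. Since $q$ is bounded, the mean of the lower bound given $U_1$ is at least $cz-Cd_*$. By (A.2), for $u\le t\le t'\le\sigma(z)$,

$$\nu(t)-\nu(t')\ge(cz-Cd_*)(t'-t)-C\sqrt{\eta(t'-t)}-C\eta.\tag{A.8}$$

For $z\ge z_0$ it follows that $\nu(t)\ge cz\{\sigma(z)-t\}-C\eta/z$.

Put $\ell=\sigma(z)-\sigma(2z)$, and suppose that $\ell$ exceeds a large multiple of $\eta/z^2$. The first half of $(\sigma(2z),\sigma(z))$ then contains at least $cm\ell$ grid points. By (A.6) and (i), each carries a jump of at least $cz\ell$. These jumps total at most $z$, so $\ell\le Cm^{-1/2}$. Thus $\ell\le C(m^{-1/2}+\eta/z^2)$ in all cases, and summation over dyadic levels proves the bound.

In the corrected and exact schemes, $\nu(t_1)\le0$ and $t_1\le u+C\eta$. The lower bound for $\nu(t_1)$ then gives $\sigma(z)-u\le C\eta/z^2$ directly.

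(iii) Apply (A.7) to $h(t)=\hat\Lambda(t)I(t<t_i)$. Its left side is $\sum_{j<i}A_j\lambda_j^2-\nu(t_i)\hat\Lambda(t_{i-1})$. The multipliers before $u+\delta$ are nonpositive. Now use (A.6) and (i). ∎

### A.3 Rates outside the boundary layer

**Lemma A.4.** *For sufficiently small $\delta$, every constrained root satisfies $|\hat\beta-\beta_0|+\sup_{[u,v]}|\varepsilon|\le C\kappa$.*

*Proof.* We use a weighted energy estimate of the kind familiar from elliptic equations, first globally and then locally.

*Step 1: bounds on the layer.* Integrating Lemma A.3(ii) and its square over the levels $z$ gives

$$\|\xi_k\|_1\le C(\delta d_*+\kappa),\qquad \int_u^v\xi_k(t)(t-u)\,dt\le C\{z_0(\sigma_k-u)^2+\eta\}.\tag{A.9}$$

Also $\sigma(z_0)\le u+C\kappa$. Counting grid points gives a point $t_i\in(\sigma(z_0),u+C\kappa]$ with $\lambda_i\le C/(m\kappa)$. Since $s_{k1}\hat\Lambda(U_1)$ is bounded, Lemma A.3(iii) gives $\sum'_{j<i}\lambda_j^2\le C\kappa$. After $\sigma(z_0)$ the variation of $\xi$ is at most $z_0$. Therefore

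$${\sum_j}'\lambda_j^2\le C\Big(\kappa+z_0^2+{\sum_j}'\bar\lambda_j^2\Big).\tag{A.10}$$

*Step 2: the energy inequality.* Let $\alpha$ be $0$ or $\beta_0-\hat\beta$. Let $h_k=\chi(\Lambda_k^*-\bar\Lambda_k)$ on $[u,v]$. The two choices of $(\chi,\Lambda^*)$ made below have these properties:

- $\Lambda_k^*(u)=y_k$, and $\Lambda_k^*-\Lambda_{0k}$ is linear with slope $O(\kappa)$.
- $0<\chi\le1$ is Lipschitz and changes by at most a factor of two between consecutive grid points.
- The absolutely continuous part of $dh_k$ satisfies

$$0\le\chi\Lambda_k^{*\prime}+\chi'(\Lambda_k^*-\bar\Lambda_k)\le C\chi.\tag{A.11}$$

It follows that $|h|\le C\delta\chi$, that $0\le h_k(t)\le C(t-u)$ before $\sigma_k$, and that $\varpi_jh(t_j)\ge0$.

Grid gaps are at most $C\eta$. Hence (A.6) and (A.11) give

$$\int\nu\,dh\le C\eta-c{\sum_j}'\chi(t_j)\bar\lambda_j^2.$$

The last sum in (A.7) is at least $-C\delta\sum'\chi(t_j)\bar\lambda_j^2$, because its terms with $t_{j-1}<\sigma$ are nonnegative. For small $\delta$, using also (A.5), we obtain

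$$P_n\dot\ell_{\hat\theta}[\alpha,h]\le C\eta-c{\sum_{k,j}}'\chi(t_{kj})\bar\lambda_{kj}^2+C|\alpha|\Big(\tau_n/n+{\sum_{k,j}}'\lambda_{kj}^2\Big).$$

We next pass from $\hat\theta$ to $\bar\theta$. The only term that is not Lipschitz in $\Lambda_k(U_1)$ is $\Delta_{k1}e_k(\Phi_k'/\Phi_k)\{e_k\Lambda_k(U_1)\}h_k(U_1)$. It decreases in this passage, since $\Phi'/\Phi$ is decreasing and $h_k\ge0$ where $\xi_k>0$. Thus

$$P_n\dot\ell_{\bar\theta}[\alpha,h]\le P_n\dot\ell_{\hat\theta}[\alpha,h]+C\sum_kP_n\xi_k(U_1)\{|\alpha|+|h_k(U_1)|+|h_k(U_2)|\}.$$

Apply (A.3), (A.9) and (A.10). We use $\alpha\ne0$ only with $\chi=1$, and then $C|\alpha|\sum'\bar\lambda_{kj}^2$ is absorbed by the negative sum. The result is

$$P\dot\ell_{\bar\theta}[\alpha,h]\le C\Big\{(\kappa+\delta d_*)(|\alpha|+\|h\|_1)+\kappa^2\mathrm{TV}(h)+z_0\max_k(\sigma_k-u)^2+\eta\Big\}.\tag{A.12}$$

*Step 3: the global rate.* Take $\alpha=\beta_0-\hat\beta$, $\chi=1$ and $\Lambda^*=\Lambda_0$. By Taylor's formula and Lemma A.1, the left side of (A.12) is at least $(c-C\delta)d_*^2$.

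Before $\sigma_k$ we have $|\varepsilon_k(t)|\ge c(t-u)$, so $(\sigma_k-u)^3\le Cd_*^2$. Hence $(\sigma_k-u)^2\le C\delta^{1/3}d_*$. Thus (A.12) gives $d_*^2\le C(\kappa d_*+\delta^{1/3}d_*^2+\kappa^2)$, and so $d_*\le C\kappa$. The atom at $v$ then gives $|\varepsilon(v)|\le C\kappa$.

*Step 4: the uniform rate.* Let $b=\max_k\sup|\varepsilon_k|$, and suppose that $b$ exceeds a large multiple of $\kappa$. Choose $k$ and $t_*$ with $|\varepsilon_k(t_*)|\ge b/2$.

By monotonicity, a positive error persists to the right of $t_*$ and a negative error persists to the left. There is room on the relevant side, because $|\varepsilon(v)|\le C\kappa$ and $\varepsilon_k(t)\ge-C(t-u)$. Hence $|\varepsilon_k|\ge b/4$ on an interval of length $cb$ adjacent to $t_*$.

Take $\alpha=0$ and

$$\Lambda^*(t)=\Lambda_0(t)+\varepsilon(v)\frac{t-u}{v-u},\qquad \chi(t)=\exp\{-|t-t_*|/(C_2b)\}.$$

For large $C_2$, condition (A.11) holds. Since $h(v)=0$, we have $\|h\|_1\le Cb^2$ and $\mathrm{TV}(h)\le C\int\chi\,dt\le Cb$. Also $\max_k(\sigma_k-u)\le Cb$.

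Expanding (2.2) and using the boundedness of $q$ gives

$$P\sum_l\big(s_{kl}(\bar\theta)\big)_kI(U_l\in dt)=\{-\mathsf M(t)\varepsilon(t)+O(|\varepsilon(t)|^2+d_*)\}\,Q(dt).$$

Here $\mathsf M(t)$, the second moment of $(s_{kl}(\theta_0))_k$ at a visit at time $t$, is bounded and uniformly positive definite. The left side of (A.12) is therefore at least $cb^3-C\kappa b^2$. This gives $b^3\le C(\kappa b^2+\kappa^2b+\kappa^3)$, so $b\le C\kappa$. ∎

By Lemma A.4, all multipliers vanish. Fix $u_n=u+C\kappa$ with $C$ large enough that every $\sigma_k<u_n$.

**Lemma A.5.** *We have $|\nu|\le C\kappa^2$ on $[\sigma,v]$ and $\sum'_{t_j>\sigma}\lambda_j^2\le C\kappa^2$. For all $u\le t\le t'\le v$, we have $\nu(t)\ge\nu(t')-C\kappa^2$. Finally, $\|\xi\|_1+\sum'_j\lambda_j^2$ is at most $Cm^{-1/2}$ for the published scheme and at most $C\kappa^2$ for the other two.*

*Proof.* If $U_l\ge\sigma_k$, Lemma A.4 gives

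$$|s_{kl}(\hat\theta)-s_{kl}(\theta_0)|\le C\kappa+CI(l=2,\ U_1<u_n).\tag{A.13}$$

The mean score therefore has $Q$-density $O(\kappa)$ on $[\sigma,v]$. Let $\lambda^*$ be the largest linearized jump after $\sigma$, or zero if there is none. For $\sigma\le t<t'\le v$ with $t'-t=O(\kappa)$, the total jump mass involved is $O(\kappa)$. Hence

$$\nu(t)-\nu(t')=P_n\sum_ls_{kl}(\hat\theta)I(t\le U_l<t')+O(\kappa\lambda^*)=O\{\sqrt{\eta(t'-t)}+\eta+\kappa\lambda^*\}.\tag{A.14}$$

Since $\lambda^*\le C\kappa$, this is $O(\kappa^2)$.

Consider a subinterval of $[\sigma,v]$ whose length is a large multiple of $\kappa$. It contains a jump, at which $\nu\ge0$. It also contains a grid point with $\lambda_j\le C/m$, at which $\nu\le C/m$. Thus $|\nu|\le C\kappa^2$. By (A.6), $\lambda^*\le C\kappa^2$, which bounds the sum of squares after $\sigma$. Together with (A.8) at $z=0$, the bound on $\nu$ also proves the second claim.

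The bounds on $\|\xi\|_1$ follow by integrating Lemma A.3(ii), now with $z_0\asymp\kappa$ and $\sigma-u\le C\kappa$. Given $U_1=t$, the mean of $s_{k1}(\hat\theta)\hat\Lambda(U_1)$ is $O\{\xi(t)+\kappa\}$. For $t_i\le u+C\kappa$, Lemma A.3(iii) and (A.2) therefore yield

$${\sum_{j<i}}'\lambda_j^2\le C\Big\{\int_u^{t_i}\xi\,dt+\kappa^2+\lambda_i\hat\Lambda(t_{i-1})\Big\}.\tag{A.15}$$

Taking $t_i$ to be the first grid point after $u_n$ completes the proof. For the exact scheme the sum is empty. ∎

### A.4 The boundary layer

Define $B_{kj}$ by

$$B_{kj}\lambda_{kj}^2=P_n[\omega_{kj}(x\psi_x+H\psi_H)\{Z^{(k)}-\mu_k(u_n)\}],$$

again by continuity at $\lambda_{kj}=0$. By Lemma A.3(i), $|B_{kj}|\le C$.

**Lemma A.6.** *For the published scheme, $Y_n(x)=\hat\Lambda_k(u+x/\sqrt m)$ converges locally uniformly to $Y_k(x)$ in probability, and*

$$\sqrt m\sum_{t_j\le u_n}B_{kj}\lambda_j^2\xrightarrow{p}\gamma_k^{-1/2}\int_0^{y_k}B_k\phi_k\,dy.$$

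*Proof.* By passing to subsequences, we may assume that all preceding bounds hold eventually, almost surely. We include Lemma A.2 for the countably many families obtained by truncating $p_{k1}$ below at rational levels. We then argue for a fixed outcome.

The bound $\sum\lambda_j^2\le Cm^{-1/2}$, the grid count and the Cauchy–Schwarz inequality give $Y_n(x')-Y_n(x)\le C\sqrt{x'-x}+o(1)$ and $Y_n(0)=o(1)$. A subsequence therefore converges locally uniformly to a continuous nondecreasing function $Y$ with $Y(0)=0$. Lemmas A.3(ii) and A.4 give $Y(\infty)=y_k$.

Put $x_0=\sup\{x:Y(x)=0\}$, $w_n(x)=\sqrt m\,\nu(u+x/\sqrt m)$ and $x_j=\sqrt m(t_j-u)$. Fix a compact interval in $(x_0,\infty)$, and consider grid points with $x_j$ in it.

Every subject with $\omega_j>0$ has $p$ bounded below. Subjects with $U_1\le u_n$ form a fraction $O(\kappa)$ of the sample. The remaining contributors have $\Delta_{k1}=1$ and $p=p_{k1}(\theta_0)+O(\kappa)$. Since $E\{\Delta_{k1}/p_{k1}(\theta_0)\mid Z,U\}=1$ and $\max_j\lambda_j\to0$, the limits following (A.4) give, uniformly,

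$$(A_j,\tilde A_j,B_{kj})=(a,\tilde a,B_k)\{Y(x_j)\}+o(1).$$

By (2.2), the mean score has Lebesgue density $V\{Y(x)\}+o(1)$ at $u+x/\sqrt m$. Hence (A.2) gives

$$w_n(x)-w_n(x')=\int_x^{x'}V(Y)+\sqrt m\sum_{x\le x_{j-1}<x'}\tilde A_j\lambda_j^2+o(1).$$

Thus $w_n$ has bounded oscillation on the interval. It is at least $-o(1)$ by Lemma A.5. It is bounded above at some grid point, because some $\lambda_j$ is $O(m^{-1/2})$. So $w_n$ is bounded, and (A.6) gives

$$\sqrt m\lambda_j=w_n(x_j)/a\{Y(x_j)\}+o(1).$$

The last two displays show that $w_n$ is asymptotically Lipschitz. Along a further subsequence, $w_n\to w\ge0$ locally uniformly on $(x_0,\infty)$, where

$$Y'=\gamma\,\frac{w}{a(Y)},\qquad w'=-V(Y)-\gamma\,\frac{\tilde a(Y)w^2}{a(Y)^2}.\tag{A.16}$$

The function $w$ is nonincreasing and integrable at infinity. It is positive while $Y<y_k$, since otherwise $Y$ would stop below $y_k$. It tends to zero as $Y\uparrow y_k$.

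If $x_0>0$, Lemma A.5 bounds $w_n$ below by a positive constant on $[0,x_0]$. Then (A.6) forces $Y(x_0)>0$, a contradiction. Thus $x_0=0$.

As a function of $y=Y(x)$, the square $w^2$ solves the linear equation

$$\tfrac12\,d(w^2)/dy=-aV/\gamma-(\tilde a/a)w^2,\qquad w(y_k-)=0.$$

Its solution is $w=\gamma^{-1/2}a\phi$, with $\phi$ as in (4.2). Hence $Y'=\sqrt\gamma\,\phi(Y)$ and $Y=Y_k$. The limit does not depend on the subsequence.

It follows that the part of the sum with $x<x_j\le x'$ converges to $\gamma^{-1/2}\int_{Y(x)}^{Y(x')}B_k\phi\,dy$. It remains to control the two ends. By (A.15),

$$\sqrt m\sum_{x_j\le x}\lambda_j^2\le C\{x+w(x)Y(x)\}+o(1).$$

This bound vanishes as $x\downarrow0$, because $\phi(y)=O\{\sqrt{\log(1/y)}\}$. By Lemma A.5 and (A.6), $\sqrt m\sum_{x_j>x'}\lambda_j^2\le Cw(x')+o(1)$, and this bound vanishes as $x'\to\infty$. ∎

### A.5 Proofs of the theorems

*Proof of Theorem 4.1(i).* Restrict $\Theta_n$ to $\beta_{\mathcal A^c}=0$. If $\tau_n>0$, take $\delta$ smaller than every $|\beta_{0a}|/2$ with $a\in\mathcal A$. Replace each denominator $p_{k1}$ in (A.5) by $p_{k1}\vee n^{-2}$.

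The vector field $\mathcal V$ with components $\Gamma_{kj}$ and $\Gamma_{\beta,a}-\tau_n/(n\beta_a)$, $a\in\mathcal A$, is then continuous on a nonempty compact convex set. The penalty term is omitted if $\tau_n=0$. By Hartman and Stampacchia (1966), there is a point $\hat\theta$ with $\mathcal V(\hat\theta)^\top(\theta-\hat\theta)\le0$ for every $\theta$ in the set. The description of the normal cone of a polytope shows that $\hat\theta$ is a constrained root for the truncated field.

The proof of Lemma A.3(i) applies to the truncated denominators and gives $P_n\{1/(p\vee n^{-2})\}\le C$. Thus every $p_i\ge c/n$, and the truncation is inactive. By Lemma A.4, the constraints involving $\delta$ are inactive too. Hence $\hat\theta$ is a root, and it is consistent. ∎

*Proof of Theorem 4.1(ii) and (iii).* Put $\mu^n(t)=\mu(t\vee u_n)$, and apply (A.7) coordinatewise to $h=\hat\Lambda_k\mu_k^n$. The measure $d\mu^n$ has bounded variation and is supported where $|\nu|\le C\kappa^2$. By (A.6) and Lemma A.5,

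$$P_n\sum_ls_{kl}(\hat\theta)\hat\Lambda_k(U_l)\mu_k^n(U_l)=\mu_k(u_n){\sum_{t_j\le u_n}}'\{A_j-\tilde A_j\hat\Lambda(t_{j-1})\}\lambda_j^2+O_p(\kappa^2).$$

Each summand on the right equals $P_n\{\omega_j(x\psi_x+H\psi_H)\}$. Combining this with (A.5) gives

$$\Gamma_\beta=P_n\ell^*(\hat\theta,\mu^n)-\sum_k{\sum_{t_{kj}\le u_n}}'B_{kj}\lambda_{kj}^2+O_p(\kappa^2).\tag{A.17}$$

The coordinates of $\ell^*(\hat\theta,\mu^n)$ belong to a regular family and converge to those of $\ell^*$ in $L_2(P)$. By Lemma A.2,

$$P_n\ell^*(\hat\theta,\mu^n)=P_n\ell^*+P\ell^*(\hat\theta,\mu^n)+o_p(n^{-1/2})+O_p(\eta).$$

Expanding the conditional mean and using Lemma A.4, we have

$$P\ell^*(\bar\theta,\mu^n)=-P\{\ell^*(\theta_0,\mu^n)\dot\ell_{\theta_0}[\hat\beta-\beta_0,\varepsilon]\}+O_p(\kappa^2)=-\mathcal I(\hat\beta-\beta_0)+O_p(\kappa^2).$$

The second equality uses $\|\mu^n-\mu\|_1=O(\kappa)$ and the orthogonality of $\ell^*$ to all nuisance scores.

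For the corrected and exact schemes, replacing $\bar\theta$ by $\hat\theta$ costs $O(\|\xi\|_1)=O_p(\kappa^2)$. The sum in (A.17) is also $O_p(\kappa^2)$. Since $\kappa^2=o(n^{-1/2})$ under the assumption of (iii),

$$\Gamma_\beta=P_n\ell^*-\mathcal I(\hat\beta-\beta_0)+o_p(n^{-1/2}).\tag{A.18}$$

For the published scheme, note that $\Lambda_k(U_1)$ enters (4.1) only through its terms with cause $k$ and $l\le2$, because $J\ge2$. Direct evaluation of (2.2) gives

$$P\ell^*(\hat\theta,\mu^n)-P\ell^*(\bar\theta,\mu^n)=\sum_k\int_u^{u_n}M_{kn}(t)\,dt,$$

where $|M_{kn}|\le C\xi_k$ and $M_{kn}(t)=M_k\{\hat\Lambda_k(t)\wedge y_k\}+o_p(1)$ uniformly. Here we have used the right-continuity of $g$, $q$ and $\mu$ at $u$. By Lemma A.3(ii),

$$\sqrt m\int_{u+x/\sqrt m}^v\xi_k\,dt\le\int_0^{y_k}\{C\log(2y_k/z)-x\}_+\,dz+o_p(1),$$

and the integral on the right vanishes as $x\to\infty$. Lemma A.6 therefore yields

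$$\sqrt m\int_u^{u_n}M_{kn}\,dt\xrightarrow{p}\int_0^\infty M_k\{Y_k(x)\}\,dx=\gamma_k^{-1/2}\int_0^{y_k}\frac{M_k}{\phi_k}\,dy.$$

Substituting this and Lemma A.6 into (A.17), we obtain

$$\Gamma_\beta=P_n\ell^*-\mathcal I(\hat\beta-\beta_0)+m^{-1/2}\mathbf b+o_p(m^{-1/2}).\tag{A.19}$$

Suppose that $\tau_n>0$, and let $N_0$ be the number of falsely selected coordinates. Put $\varrho_n=m^{-1/2}$ in (ii) and $\varrho_n=n^{-1/2}$ in (iii). Multiply (A.19) or (A.18) by $(\hat\beta-\beta_0)^\top$. By (3.2) and C5,

$$N_0\tau_n/n\le-c|\hat\beta-\beta_0|^2+O_p(\varrho_n)|\hat\beta-\beta_0|\le O_p(\varrho_n^2).$$

The assumptions on $\tau_n$ now give $P(N_0=0)\to1$.

Whether or not there is a penalty, $\Gamma_{\beta,\mathcal A}=O_p(\tau_n/n)=o_p(n^{-1/2})$. Solving the $\mathcal A$-rows of (A.19) or (A.18) gives (4.4) or its analogue without the bias term. In both designs $\ell^*$ is bounded and exactly centered, and its covariance tends to $\mathcal I$. The central limit theorem completes the proof. ∎

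*Proof of Theorem 4.2.* Part (i) is contained in Lemma A.6.

For (ii), consider first the published and corrected schemes, in which all jumps after $\sigma$ are linearized. At the largest of them, $\nu\ge c\lambda^*$. Suppose that $\lambda^*$ exceeds a large multiple of $\eta$. By (A.14), $\nu\ge c\lambda^*/2$ on an adjacent interval of length $\ell=c\lambda^{*2}/\eta\le C\kappa$.

That interval contains at least $cn\ell$ grid points, each with a jump of at least $c\lambda^*$. By Lemma A.4 their total is at most $C\kappa$. Hence $n\lambda^{*3}/\eta\le C\kappa$, and in either case

$$\lambda^*\le Cn^{-7/9}(\log n)^{4/9}.$$

The jumps in $[u',v']$ total at least $c$, which proves the lower bound on $N_k$.

For the upper bounds, put $h_n=Cn^{2/9}(\log n)^{4/9}$, or $h_n=C\log n$ for the exact scheme. Order the visit times in $(u_n,v)$ as $z_1<z_2<\cdots$. Let $X_j$ be the true score $s_{kl}(\theta_0)$ of the visit $z_j$. Take $L_n=\lfloor cn\kappa\rfloor$ such that the $L_n$ visits on either side of any $z_j\in[u',v']$ lie within distance $\kappa$ of it.

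By Bernstein's inequality and a union bound, every interval $\mathcal J\subset(u_n,v)$ contains at most $C(n\kappa|\mathcal J|+\log n)$ second visits of subjects with $U_1<u_n$. Any $i$ consecutive visits span a length of at most $C(i/n+\eta)$. By (A.13), replacing estimated by true scores in a sum over these visits therefore costs at most $C(\kappa i+\log n)$.

If $z_j\in[u',v']$ carries a jump, then $\nu(z_j)\ge0$. On the other hand, $\nu\le C\lambda^*$ throughout $(\sigma,v]$. The first equality in (A.14) then implies

$$\sum_{s=1}^iX_{j-s}\le h_n+C_3\kappa i\quad\text{and}\quad-\sum_{s=1}^iX_{j+s}\le h_n+C_3\kappa i\qquad(1\le i\le L_n),\tag{A.20}$$

where $C_3$ may be taken as large as we wish.

Now condition on all covariates and visit times. The visits in (A.20) belong to distinct subjects, since $2\kappa<\zeta$. Their scores are thus independent, centered and bounded, with variances bounded below.

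Let $S_i$ be either of the two partial sums. For $\varkappa=C_4C_3\kappa$ with $C_4$ large, the process $\exp\{\varkappa(S_i-C_3\kappa i)\}$ is a submartingale. Stop it at time $L_n$ or at the first violation of the corresponding inequality in (A.20). Let $\pi$ be the probability that no violation occurs. Optional stopping gives

$$1\le(1-\pi)e^{\varkappa(h_n+C)}+e^{\varkappa h_n}\Pr(S_{L_n}>C_3\kappa L_n/2)+e^{-\varkappa C_3\kappa L_n/2}.$$

We have $\kappa h_n\to0$ and $\kappa^2L_n\asymp\log n$. By Hoeffding's inequality, the last two terms total at most $1/n$ when $C_3$ is large. Hence $\pi\le C\kappa h_n$.

The two sums are conditionally independent. The conditional expected number of indices satisfying (A.20) is therefore at most $Cn(\kappa h_n)^2$. Markov's inequality gives both upper bounds. ∎

*Proof of Theorem 5.1.* Let $\mu_k^0$ be the constant vector with $\bar Z_k$ in block $k$ and zeros elsewhere. For $l\le J$, the event $\Delta_{kl}=1$ has conditional probability

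$$\epsilon e_k\{\Lambda_k^\circ(U_l)-\Lambda_k^\circ(U_{l-1})\}\{1+O(\epsilon)\}.$$

On this event, the nonzero terms $s_{kl'}\Lambda_{0k}(U_{l'})$ equal, up to $O(\epsilon)$, bounded numbers that do not depend on $Z$ and sum to one. For a censored subject all these terms are $O(\epsilon)$.

Since $E\{e_k(Z-\bar Z_k)\}=0$, the difference $\mu-\mu^0$ solves (A.1) with $\mathsf r=O(\epsilon^2)$ uniformly. Here $\mathsf N=O(\epsilon)$, and the eigenvalues of $\mathsf M_0$ are at least $c\epsilon$. The argument of Lemma A.1 bounds the associated quadratic form below by $c\epsilon\|\cdot\|_2^2$. Thus $\|\mu-\mu^0\|_2=O(\epsilon)$, and (A.1) then gives $\sup|\mu-\mu^0|=O(\epsilon)$.

Consequently, $\ell^*=Z^{(k)}-\mu_k^0+O(\epsilon)$ for a failure from cause $k$, and $\ell^*=O(\epsilon)$ for a censored subject. This proves the formula for $\mathcal I$.

Uniformly in $0<y\le y_k$, we have $\Pi_k\asymp y_k-y$, $\vartheta_k=1+O(\epsilon)$, $a_k\asymp1$ and $\tilde a_k=O(1)$. Therefore

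$$M_k(y)=O\{\epsilon(y_k-y)\},\qquad B_k(y)=\tfrac12(1+r_k)E\{e_k^2(Z^{(k)}-\mu_k^0)\}+O(\epsilon),$$

$$\phi_k(sy_k)^2\asymp\epsilon(s-1-\log s)\qquad(0<s<1).$$

It follows that $\int\phi_k\,dy\asymp\epsilon^{3/2}$ and $\int|M_k|/\phi_k\,dy=O(\epsilon^{5/2})$. All the $\gamma_k$ have order $\epsilon$ in design (a) and equal one in design (b). The expansion of $\mathbf b$ follows, with

$$c_k(\epsilon)=\tfrac12(1+r_k)\gamma_k^{-1/2}\int_0^{y_k}\phi_k\,dy.$$

Finally, $\beta_{0k}^\top E\{e_k^2(Z-\bar Z_k)\}$ equals $Ee_k$ times the covariance of $e_k$ and $\log e_k$ under the law of $Z$ tilted by $e_k$. By C1, this covariance is positive whenever $\beta_{0k}\ne0$. Hence $\beta_0^\top\mathbf b<0$ for all sufficiently small $\epsilon$. ∎
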